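# Short Proofs of Identification and Two-Stage Model Selection for Sequential Outcomes with Nonignorable Nonresponse

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Liu and Luo (2026) showed that two missingness models for a pair of self-censored outcomes are identified, and that a two-stage Vuong test can compare them. We give shorter, self-contained proofs of both parts of this result. One argument identifies both models and yields a condition that, given completeness, is necessary and sufficient. One Taylor bound in the empirical norm gives the limiting distributions for both stages of the test and the consistency of the estimated weights. It replaces the usual chain of auxiliary lemmas and uses fewer regularity conditions.

## 1 Introduction

When an outcome influences its own chance of being recorded, the observed data determine its distribution only under structural restrictions. Such restrictions have been developed for a single outcome by D'Haultfœuille (2010), and for several outcomes by Ma et al. (2003), Li et al. (2023), Nguyen et al. (2024) and Zuo et al. (2025). Since more than one set of restrictions may be plausible, an analyst also needs a way to compare them.

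Wang, Liu and Luo (2026), henceforth WLL, address both questions for two outcomes measured in sequence. Their main result has two parts. Their Theorems 1 and 2 identify the full-data law in two competing models. Their Theorems 3 and 4 give the null distributions for a two-stage comparison of these models. We reprove all four statements.

WLL treat identification separately for the two models, in seven steps altogether. One argument reconstructs the law of the later outcome given the covariates. The other inverts a matrix to find the odds of early nonresponse. Both rely on the completeness method of D'Haultfœuille (2010), which we also use. We further borrow from Zuo et al. (2025, Theorem 4) the idea of using the later outcome together with its response indicator to recover the earlier outcome.

The limit laws for the test are due to Vuong (1989), whose route WLL follow. They show that zero variance forces the two pseudo-true densities to agree. They introduce an uncentered variance statistic, expand it, and compare it with the centered one by proving that the log-likelihood ratio is bounded in probability. A block-matrix calculation from Vuong (1989) supplies the weights, and the second stage uses a uniform law for squared log-likelihood ratios. Shi (2015) derives the joint limit of the two statistics along drifting sequences, and Liao and Shi (2020) and Hahn et al. (2026) treat larger models. From Shi (2015) we take the device of stacking the two parameter vectors and reading the weights from a single Hessian and a single score covariance.

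We make two simplifications. First, we choose coordinates in which the two identification problems coincide. There are three unknowns, and each is determined by one equation once the preceding ones are known. No matrix is inverted and no marginal law is reconstructed. Second, we study the sample standard deviation instead of the sample variance. The standard deviation is a seminorm that vanishes on constants, so one bound on a Taylor remainder settles both stages. Equality of densities, the uncentered statistic, the separate likelihood-ratio expansion and the uniform law for squares all become unnecessary.

Section 2 fixes notation. Sections 3 and 4 state the identification and selection theorems, Section 5 records their consequence for inference, and Section 6 discusses scope. The proofs are in the Appendix and use no result of WLL.

## 2 Framework and Notation

Let $X$ be a fully observed covariate vector, $Y_1\in\{0,1\}$ the earlier outcome and $Y_2$ the later outcome, which may be discrete or continuous. The indicator $R_j$ equals one when $Y_j$ is recorded. We observe independent copies $O_1,\dots,O_n$ of
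$$O=(X,R_1,R_1Y_1,R_2,R_2Y_2).$$
The full-data law is the law of $(X,Y_1,R_1,Y_2,R_2)$. It is *identified* in a model if no other law in that model gives the same law of $O$. In that case all its functionals are identified, including the response odds considered by WLL. Write $F_a(dy\mid x)$ for the law of $Y_2$ given $X=x$ and $Y_1=a$.

## 3 Identification under the Two Missingness Models

Both models assume $R_1\perp\!\!\!\perp Y_2\mid(X,Y_1)$. They restrict $R_2$ as follows:
$$
\begin{aligned}
M_1:&\quad R_2\perp\!\!\!\perp X\mid(R_1,Y_2), && R_2\perp\!\!\!\perp Y_1\mid(X,R_1,Y_2);\\
M_2:&\quad R_2\perp\!\!\!\perp R_1\mid(Y_1,Y_2), && R_2\perp\!\!\!\perp X\mid(Y_1,R_1,Y_2).
\end{aligned}
$$
Put $Z=R_1$ under $M_1$ and $Z=Y_1$ under $M_2$. Each line says that $R_2$ depends on the other variables only through $(Z,Y_2)$. With the positivity conventions of WLL (Appendix A), both models therefore take the following form.

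**Assumption 1.**

1. $R_1\perp\!\!\!\perp Y_2\mid(X,Y_1)$.
2. $P(R_2=1\mid X,Y_1,R_1,Y_2)=\pi_Z(Y_2)$, where $\pi_0$ and $\pi_1$ take values in $(0,1]$.
3. $P(R_1=0)>0$, and $P(Y_1=a,R_1=1\mid X)>0$ almost surely for $a=0,1$.

WLL also list $R_1\perp\!\!\!\perp R_2\mid(X,Y_1)$ for $M_2$. This follows from parts 1 and 2 by integrating out $Y_2$.

For $z=0,1$, let $S_z=\{R_1=z\}$ under $M_1$ and $S_z=\{R_1=1,Y_1=z\}$ under $M_2$. Thus $S_z$ is the event that $Z$ is observed to equal $z$. The completeness conditions in WLL's two theorems now read identically.

**Assumption 2.** For $z=0,1$, the following holds under $P(\cdot\mid S_z,R_2=1)$: if $u(Y_2)$ is integrable and has conditional mean zero given $X$, then $u(Y_2)=0$ almost surely.

Define the measures
$$
K_a(dy\mid x)=\begin{cases}\pi_0(y)F_a(dy\mid x)&\text{under }M_1,\\ \pi_a(y)F_a(dy\mid x)&\text{under }M_2.\end{cases}
$$
They describe the recorded later outcome of a unit whose earlier outcome equals $a$ but is missing.

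**Theorem 1 (Identification).** *Under Assumptions 1 and 2, in either model, the full-data law is identified if and only if*
$$
K_0(\cdot\mid x)\ne K_1(\cdot\mid x)\quad\text{for almost every $x$ given }R_1=0. \tag{1}
$$
*In particular, it is identified in each of the following cases.*

*(a) The model is $M_1$, and $F_0(\cdot\mid x)\neq F_1(\cdot\mid x)$ for almost every $x$.*

*(b) The model is $M_2$, and for almost every $x$ the matrix*
$$\Gamma(x)=\big[f(X=x,Y_1=a,R_1=1,R_2=r)\big]_{r,a\in\{0,1\}}$$
*has rank two, where $f$ denotes the joint density or mass function.*

Cases (a) and (b) are Theorems 1 and 2 of WLL. Condition (1) is strictly weaker than the rank condition. For example, let $X$ be normal, $F_a(\cdot\mid x)=N(x+a,1)$ and $\pi_0=\pi_1=1/2$. Then $\Gamma(x)$ has equal rows, but (1) holds and the normal location family is complete. Appendix A contains the proof.

## 4 Likelihood-Based Model Selection

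### 4.1 The Two-Stage Procedure

For $M\in\{M_1,M_2\}$, let $\ell_i^M(\theta^M)$ be the log-likelihood of $O_i$ in a parametric working model, which may be misspecified. The parameter dimensions are $p$ and $q$. Put $\theta=(\theta^{M_1},\theta^{M_2})$ and
$$d_i(\theta)=\ell_i^{M_1}(\theta^{M_1})-\ell_i^{M_2}(\theta^{M_2}).$$
Let $\hat\theta$ stack the two maximum likelihood estimators, and let $\theta_*$ stack the maximizers of the two expected log-likelihoods. Define
$$
m_i=d_i(\hat\theta),\qquad m_i^*=d_i(\theta_*),\qquad \mu_*=E(m_i^*),\qquad \omega_*^2=\operatorname{Var}(m_i^*).
$$
With $\bar m=n^{-1}\sum_i m_i$ and $\hat\omega_n^2=n^{-1}\sum_i(m_i-\bar m)^2$, the test statistics are
$$\hat T_n=n\hat\omega_n^2,\qquad \hat V_n=\sqrt n\,\bar m/\hat\omega_n .$$

Let $g_i=\nabla d_i(\theta_*)$, $A=E\{\nabla^2d_i(\theta_*)\}$ and $B=E(g_ig_i^{\mathsf T})$. Write $A_M$ for the expected Hessian of $\ell_i^M$ at $\theta_*^M$. Write $B_M$, $B_{M_1M_2}$ and $B_{M_2M_1}$ for the second moments and cross moments of the two scores. Then
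$$
A=\begin{pmatrix}A_{M_1}&0\\0&-A_{M_2}\end{pmatrix},\qquad
B=\begin{pmatrix}B_{M_1}&-B_{M_1M_2}\\-B_{M_2M_1}&B_{M_2}\end{pmatrix},
$$
so the weight matrix of Vuong and WLL is
$$
W=\begin{pmatrix}-B_{M_1}A_{M_1}^{-1}&-B_{M_1M_2}A_{M_2}^{-1}\\ B_{M_2M_1}A_{M_1}^{-1}&B_{M_2}A_{M_2}^{-1}\end{pmatrix}=-BA^{-1}.
$$
Its estimator is $\hat W=-\hat B\hat A^{-1}$, where $\hat A$ and $\hat B$ are the corresponding sample averages at $\hat\theta$. Denote the eigenvalues of $W$ and $\hat W$ by $\lambda_j$ and $\hat\lambda_j$, and let $\chi^2_{1,j}$ be independent $\chi_1^2$ variables. Given levels $\alpha_1,\alpha_2\in(0,1)$, the procedure is as follows.

* **Stage 1.** Let $\hat c$ be the $(1-\alpha_1)$ quantile of $\sum_j\hat\lambda_j^2\chi^2_{1,j}$. Stop unless $\hat T_n>\hat c$.
* **Stage 2.** Select $\widehat M=M_1$ if $\hat V_n>z_{1-\alpha_2/2}$ and $\widehat M=M_2$ if $\hat V_n<-z_{1-\alpha_2/2}$. Otherwise select neither.

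### 4.2 Theoretical Guarantee

**Theorem 2 (Limits of the test statistics).** *Suppose Assumption 3 in Appendix B holds.*

*(i) If $\omega_*=0$, then $\hat T_n\xrightarrow{d}Q:=\sum_{j=1}^{p+q}\lambda_j^2\chi^2_{1,j}$.*

*(ii) If $\omega_*>0$, then $\hat\omega_n\xrightarrow{p}\omega_*$, and*
$$
\frac{\sum_i(m_i^*-\mu_*)}{\sqrt n\,\omega_*}\xrightarrow{d}N(0,1),\qquad
\frac{\sqrt n(\bar m-\mu_*)}{\hat\omega_n}\xrightarrow{d}N(0,1).
$$

*(iii) In either case, $\hat W\xrightarrow{p}W$.*

Part (i) is WLL's Theorem 3, and part (ii) with $\mu_*=0$ is their Theorem 4. The matrix $B$ may be singular, as it typically is for overlapping models. The proof is in Appendix C.1.

WLL express (i) as $P(\hat T_n\le t)\to P(Q\le t)$ for all $t\ge0$. This follows from (i) at every continuity point, which leaves out only the case in which $t=0$ and all $\lambda_j$ vanish. That exception is unavoidable, as the example in Appendix C.2 shows.

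## 5 Inference After Model Selection

**Corollary 1.** *Suppose Assumption 3 holds. If $\omega_*=0$ and some $\lambda_j\neq0$, Stage 1 has asymptotic level $\alpha_1$. If $\omega_*>0$, Stage 2 is reached with probability tending to one. If $\omega_*>0$ and $\mu_*>0$, then, with the supremum taken over all events,*
$$
\sup_{\mathcal E}\big|P(\mathcal E\mid\widehat M=M_1)-P(\mathcal E)\big|\le P(\widehat M\ne M_1)\longrightarrow0 .
$$

In the last case, any limit law or asymptotic coverage statement that holds for the fixed model $M_1$ also holds conditionally on selecting it. This gives WLL's Corollary 1 and the passage from fixed-model to post-selection Wald inference in their Theorem 5. The conditioning argument is standard (see Pötscher, 1991). Appendix D gives the details.

## 6 Discussion

Both proofs are shortened by a choice of the object to study. For identification, we work with the law of $Y_1$ among its nonrespondents, which enters the observed law only as a mixture weight. For selection, we work with the standard deviation, to which the triangle inequality applies.

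Like WLL's Theorems 3 and 4, our limits concern a fixed data-generating law. They do not give uniform size control near the overlap of the models, for which see Shi (2015) and Liao and Shi (2020). The necessity of (1) is stated under completeness, and we do not claim that completeness itself is necessary.

# Appendix

## A Proof of Identification

*Proof of Theorem 1.* Let $w(x)=P(Y_1=1\mid X=x,R_1=0)$. Under Assumption 1 the full data can be generated in the following order. Draw $(X,R_1,R_1Y_1)$. If $R_1=0$, draw $Y_1$ with success probability $w(X)$. Then draw $Y_2$ from $F_{Y_1}(\cdot\mid X)$, and $R_2$ with success probability $\pi_Z(Y_2)$.

The first draw is observed, so the unknowns are $(\pi,F,w)$. The rest of the law of $O$ is specified by
$$
P(Y_2\in dy,R_2=1\mid X=x,R_1=1,Y_1=a)=\pi_{z}(y)F_a(dy\mid x), \tag{2}
$$
where $z=1$ under $M_1$ and $z=a$ under $M_2$, and by
$$
P(Y_2\in dy,R_2=1\mid X=x,R_1=0)=K_0(dy\mid x)+w(x)(K_1-K_0)(dy\mid x). \tag{3}
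$$
Let $P'$, with components $(\pi',F',w')$, be a law in the same model with the same law of $O$. We compare the components in turn.

**The response probabilities.** Since $Z=z$ on $S_z$,
$$
E\{R_2/\pi_z(Y_2)\mid X,S_z\}=1=E\{R_2/\pi'_z(Y_2)\mid X,S_z\}.
$$
The second equality holds under $P'$, and hence under $P$ because it involves only $O$. So, given $S_z$ and $R_2=1$, the function $1/\pi_z-1/\pi_z'$ is integrable and has conditional mean zero given $X$. By Assumption 2, $\pi_z(Y_2)=\pi_z'(Y_2)$ almost surely on $S_z\cap\{R_2=1\}$, under both laws.

On $\{Z=z\}$, this event has positive probability given $(X,Z,Y_2)$, under both laws, by Assumption 1. The equality therefore holds almost surely on $\{Z=z\}$, and we may take $\pi'=\pi$.

**The outcome laws.** Dividing (2) by $\pi_z$ and using part 3 of Assumption 1 gives $F_a'(\cdot\mid x)=F_a(\cdot\mid x)$ for almost every $x$. Hence $K_a'=K_a$.

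**The mixture weight.** Equation (3) now gives $(w-w')(K_1-K_0)=0$ for almost every $x$ given $R_1=0$. Under (1), it follows that $w'=w$, so $P'=P$. If (1) fails, changing $w$ where $K_0=K_1$ gives a different full-data law in the model and leaves (2) and (3) unchanged.

It remains to check (1) in the two special cases. In (a), $K_a=\pi_0F_a$ with $\pi_0>0$, so $F_0\neq F_1$ implies $K_0\ne K_1$. In (b), let $k_a$ be the total mass of $K_a(\cdot\mid x)$. By (2), column $a$ of $\Gamma(x)$ is proportional to $(1-k_a,k_a)^{\mathsf T}$. Rank two thus forces $k_0\neq k_1$. ∎

## B Regularity Conditions

**Assumption 3.** The observations are independent and identically distributed, and $E\{(m_i^*)^2\}<\infty$. For each $M\in\{M_1,M_2\}$:

1. The parameter space is compact. On it, $\ell_i^M$ is continuous and has an integrable envelope. The function $E(\ell_i^M)$ has a unique maximizer $\theta_*^M$, which is an interior point.
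2. Near $\theta_*^M$, the function $\ell_i^M$ is twice continuously differentiable and its Hessian has an integrable envelope. The matrix $B_M$ is finite and $A_M$ is nonsingular.

These conditions follow from parts (i)–(vi) of WLL's Assumption 5. We do not need their common-support condition or their part (vii). Their square-integrable envelopes in (vi) are replaced by the single moment $E\{(m_i^*)^2\}$.

Besides the classical limit theorems, we use the uniform law of large numbers (Jennrich, 1969, Theorem 2). Let $u(O,\theta)$ be measurable in $O$, continuous in $\theta$ on a compact set, and bounded in absolute value by an integrable function of $O$. Then, almost surely, $n^{-1}\sum_iu(O_i,\theta)$ converges uniformly to the continuous function $E\{u(O,\theta)\}$.

## C Proofs for the Model Selection Test

### C.1 Proof of Theorem 2

For $v=(v_1,\dots,v_n)$, write $\bar v$ for its mean, and put
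$$\|v\|_n=\Big(n^{-1}\sum_i|v_i|^2\Big)^{1/2},\qquad \operatorname{sd}(v)=\|v-\bar v\|_n .$$
Both $\bar v$ and $\operatorname{sd}(v)$ are 1-Lipschitz for $\|\cdot\|_n$, and $\hat\omega_n=\operatorname{sd}(m)$.

Let $H_i=H(O_i)$ be an integrable bound for the operator norm of $\nabla^2d_i$ on a small closed ball about $\theta_*$. For $\theta_*+h$ in this ball, Taylor's theorem gives
$$
|d_i(\theta_*+h)-m_i^*-g_i^{\mathsf T}h|\le H_i|h|^2. \tag{4}
$$

**Step 1: the estimator.** This step is the usual likelihood argument (White, 1982). The uniform law and uniqueness of the maximizers give $\delta:=\hat\theta-\theta_*\to0$ almost surely, so we may assume that $\hat\theta$ is interior to the ball. Taking expectations in (4) shows that $E(g_i)$ is the gradient of $E(d_i)$ at $\theta_*$. The first-order conditions for the two models therefore give $E(g_i)=0$ and
$$
0=\frac1n\sum_i\nabla d_i(\hat\theta)=\bar g+\Big\{\int_0^1\frac1n\sum_i\nabla^2d_i(\theta_*+s\delta)\,ds\Big\}\delta .
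$$
The matrix in braces tends to $A$ by the uniform law. With $N$ standard normal in $\mathbb R^{p+q}$, the central limit theorem yields
$$
\sqrt n\,\delta\xrightarrow{d}-A^{-1}B^{1/2}N. \tag{5}
$$

**Step 2: the remainder.** Split $H_i$ at a level $b>0$. Since the Euclidean norm is at most the sum of absolute values,
$$
\frac{\|H\|_n}{\sqrt n}\le\frac b{\sqrt n}+\frac1n\sum_iH_i\mathbf 1\{H_i>b\}.
$$
Letting $n\to\infty$ and then $b\to\infty$ gives $\|H\|_n=o_p(\sqrt n)$. (This is an elementary case of the law of Marcinkiewicz and Zygmund, 1937. Owen, 1990, controls remainders with similar bounds.) By (4) and (5),
$$
\|m-m^*-g^{\mathsf T}\delta\|_n\le|\delta|^2\|H\|_n=o_p(n^{-1/2}). \tag{6}
$$
Thus $m$ has the same mean and standard deviation as $m^*+g^{\mathsf T}\delta$, up to $o_p(n^{-1/2})$.

**Step 3: the limits.**

(i) If $\omega_*=0$, then $m^*$ is almost surely a constant vector and does not affect the standard deviation. By (6),
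$$\hat T_n^{1/2}=\operatorname{sd}(g^{\mathsf T}\sqrt n\,\delta)+o_p(1).$$
The sample covariance of the $g_i$ tends to $B$. Hence (5) gives
$$\hat T_n\xrightarrow{d}|CN|^2,\qquad C=-B^{1/2}A^{-1}B^{1/2}.$$
The matrix $C$ is symmetric. It has the same eigenvalues as $W=-BA^{-1}$, since $UV$ and $VU$ have the same characteristic polynomial for square matrices $U,V$. By rotation invariance of $N$, the variable $|CN|^2$ has the law of $Q$.

(ii) We have $\|g^{\mathsf T}\delta\|_n=O_p(n^{-1/2})$ and $\bar g^{\mathsf T}\delta=O_p(n^{-1})$. By (6),
$$
\hat\omega_n=\operatorname{sd}(m^*)+o_p(1),\qquad \bar m=\overline{m^*}+o_p(n^{-1/2}).
$$
The claims follow from the law of large numbers and the central limit theorem for the $m_i^*$, with Slutsky's theorem.

(iii) The uniform law gives $\hat A\to A$. Also $\|\nabla d(\hat\theta)-g\|_n\le|\delta|\,\|H\|_n=o_p(1)$ and $\|g\|_n=O_p(1)$. By Cauchy–Schwarz, $\hat B=n^{-1}\sum_ig_ig_i^{\mathsf T}+o_p(1)\xrightarrow{p}B$. ∎

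### C.2 The Boundary Case $t=0$

This example is not used in any proof. Let $X$ be uniform on $\{-1,1\}$, let $R_1$ be an independent fair coin, and let $Y_2$ be binary. Complete these to a full-data law in both models with all cells positive. Hold the law of $(Y_1,Y_2,R_2)$ given $(X,R_1)$ fixed, and take the working models
$$
P(R_1=1\mid X)=\tfrac12+\beta,\qquad P(R_1=1\mid X)=\tfrac12+\gamma+\gamma^2X,\qquad |\beta|,|\gamma|\le\tfrac14 .
$$
All of WLL's regularity conditions hold, with $\beta_*=\gamma_*=0$ and $\omega_*=0$. Both scores equal $4R_1-2$ and both expected Hessians equal $-4$. So $W=\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$, whose eigenvalues are zero, and $P(Q\le0)=1$.

Once all four values of $(X,R_1)$ have appeared, $\hat T_n=0$ forces the two fitted Bernoulli laws to be proportional, and hence equal, at both values of $X$. Then $\hat\gamma=\hat\beta=0$, which requires $\sum_iR_{1i}=n/2$. Therefore $P(\hat T_n\le0)\to0$.

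## D Proof for Section 5

*Proof of Corollary 1.* The eigenvalues of $W$ and $\hat W$ are real, by the symmetrization in Step 3. By Theorem 2(iii), the ordered $\hat\lambda_j$ converge in probability to the ordered $\lambda_j$. The law of $Q$ depends weakly continuously on $\lambda$ and has a unique $(1-\alpha_1)$ quantile $c$. Hence $\hat c\xrightarrow{p}c$.

If $\omega_*=0$ and some $\lambda_j\ne0$, then $Q$ has a continuous law, and Theorem 2(i) gives $P(\hat T_n>\hat c)\to\alpha_1$. If $\omega_*>0$, Theorem 2(ii) gives $\hat T_n\xrightarrow{p}\infty$. If also $\mu_*>0$, it gives $\hat V_n\xrightarrow{p}\infty$, so $S=\{\widehat M=M_1\}$ has probability tending to one. Finally,
$$
P(\mathcal E\mid S)-P(\mathcal E)=P(\mathcal E\mid S)P(S^c)-P(\mathcal E\cap S^c)
$$
is a difference of two numbers in $[0,P(S^c)]$. ∎
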